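\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Resource Placement in Distributed Service Networks: Equal Spacing on the Line and, with Enough Spare Capacity, the Honeycomb in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of placing servers of capacity $c$ before the locations of their users are known. The goal is to minimize the expected request distance over all stationary placements of a given density. First, we consider the line. We show that equal spacing is optimal for every stationary user process, capacity and load, and for every increasing convex cost of distance. This holds under optimal bidirectional allocation and under the Move to Right policy. We then consider the plane, with Poisson users, optimal allocation, and cost equal to the $p$-th power of distance, $p\ge1$. Let $\rho<c$ be the mean number of users per server. We show that the triangular lattice, whose cells form the honeycomb, is exactly optimal and is the only optimum whenever $c\ln(c/\rho)-c+\rho$ exceeds a constant that depends only on $p$. This covers every capacity at light load, every fixed load below one at large capacity, and the square-root rule $c\ge\rho+\beta\sqrt c$ for a large enough $\beta$. It extends the hexagon theorem of Fejes T\'oth to servers that random demand can overload. We do not compute the constant, and the planar problem with less spare capacity remains open.
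\end{abstract}

\section{Introduction}
Edge servers, storage nodes and shared vehicles are put in position before anyone knows where requests will come from. Each can serve only a limited number of users. When the users appear, some resources are oversubscribed, and the surplus has to be sent farther away. The resulting \emph{request distance} determines latency in a communication network and pick-up time in a transportation network.

An operator therefore makes two decisions: where to place the servers, and how to allocate users to them. Panigrahy et al.~\cite{source} studied the second decision on a line. They mapped the unidirectional Move to Right (\emph{MTR}) policy to a bulk service queue and gave a dynamic program for the optimal bidirectional allocation. Their experiments compared several inter-server distance distributions and led them to recommend equidistant servers. They also named two-dimensional regions as the next step. In this paper we take up the first decision and ask which placement is best among \emph{all} placements.

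The first scenario is a road. Here a request may travel in either direction, so the system is no longer a queue, and users may arrive in platoons or follow any other stationary pattern. We show that the recommendation of \cite{source} is correct in this generality.

The second scenario is a planar region with Poisson users. If capacity is unlimited, each user takes its nearest server, and a classical theorem of Fejes T\'oth~\cite{LFT} says that the honeycomb is best. With finite capacity, a positive fraction of the cells are overloaded. Their surplus displaces other users along chains of unbounded length, so the cost no longer splits into a sum over cells. Showing that this congestion is small would give only approximate optimality, since a slight distortion of the honeycomb might save more in congestion than it loses in proximity. We show that, with enough spare capacity, no distortion does so.

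Our contributions are as follows.
\begin{enumerate}
\item On the line, we convert any allocation to any stationary placement into an allocation to equidistant servers. The rightward and leftward request distances both decrease in the increasing convex order (Theorem~\ref{th:line}).
\item In the plane, with Poisson users and enough spare capacity, we prove that the honeycomb is the unique optimal placement (Theorem~\ref{th:plane}). This is our main result.
\begin{itemize}
\item The condition is uniform in $c$. A large enough constant times $\sqrt c$ spare slots per server suffices, so the load may tend to one as $c$ grows.
\item Under this condition, the honeycomb keeps all but an exponentially small fraction of the advantage that it has over any other placement in the uncapacitated system.
\end{itemize}
\end{enumerate}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} sets up the model. We treat the line in Section~\ref{sec:line} and the plane in Section~\ref{sec:plane}. Section~\ref{sec:disc} discusses the scope of the results and Section~\ref{sec:con} concludes. Two longer derivations are in the Appendix.

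\section{Related Work}\label{sec:rel}
\noindent\textit{Poisson Matching:} Request distances for randomly located servers are studied in \cite{HPPS,AP,ZSO,source}. In these works the law of the servers is given. Ameen et al.~\cite{ASY} optimize the service ranges of randomly located servers. Caragiannis et al.~\cite{robotaxi} treat the placement of vehicles against random demand as an algorithmic problem. We are not aware of an earlier result that identifies the exactly optimal planar placement when random users compete for finite capacity.

\noindent\textit{Determinism in Queues:} Hajek~\cite{Hajek83} proved that evenly spaced arrivals minimize delay at an exponential server. The theory of multimodular functions \cite{Hajek85,AGH} extends this principle to many queueing systems. The MTR part of Corollary~\ref{cor:line} is in this tradition, and we borrow from it the idea of rounding with one common uniform variable. Theorem~\ref{th:line} applies the idea to arbitrary bidirectional allocations.

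\noindent\textit{Optimality of Hexagons:} The uncapacitated problem was solved by L.~Fejes T\'oth~\cite{LFT}; see \cite{BS} for market areas and \cite{Gruber99} for a proof by convexity. Stability versions appear in \cite{GFT,Gruber01}, and a second-order analysis for squared distance in \cite{CGI}. Lemma~\ref{lem:FT} is a version of these results in the form we need. Bourne et al.~\cite{BPT} proved crystallization for an energy involving optimal transport from deterministic uniform demand. Theil~\cite{Theil} proved it for a class of pair potentials, and we follow his strategy of charging long-range terms to nearest-neighbor bonds and defects. Recent work on universal optimality (see \cite{FP}) also concerns pair energies, whereas our cost is the expected value of a global assignment problem.

\section{Technical Preliminaries}\label{sec:pre}
\subsection{User and server spatial distributions}
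The users $R$ and the servers $S$ are independent stationary point processes on $\mathbb R^d$, $d\in\{1,2\}$, with finite positive densities $\lambda$ and $\mu$. We call $S$ a \emph{placement}. Independence expresses that servers are installed before users are seen. Stationary renewal processes are placements, and so is every periodic layout after a uniform random shift.

Each server has capacity $c\in\{1,2,\dots\}$. We put $\rho=\lambda/\mu$ and assume that the \emph{load} $\rho/c$ is less than one. We write $L$ for the equidistant placement on the line and $H$ for the triangular lattice in the plane. Both have density $\mu$ and, when used as placements, are uniformly shifted.

\subsection{Allocation policies}
An \emph{allocation} $\eta$ assigns every user $r$ to a server $\eta(r)$, with at most $c$ users per server, and is jointly stationary with $(R,S)$. It may use the whole configuration and extra randomness. The displacement $D$ of a typical request is defined by
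\[
\E[h(D)]=\frac1\lambda\,\E\sum_{r\in R\cap[0,1)^d}h(\eta(r)-r).
\]
We consider two policies.
\begin{itemize}
\item\textbf{Optimal allocation:} For $p\ge1$, its cost $J_p(S)$ is the infimum of $\E|D|^p$ over all allocations, and is infinite if there is none. The case $p=1$ is the expected request distance.
\item\textbf{Move to Right}~\cite{source}\textbf{:} On the line, users are scanned from the left, and each takes the first server on its right that has room.
\end{itemize}
We often use the mass transport principle: under a stationary rule for moving mass, a unit cube sends and receives the same expected amount.

\section{Placement on the Line}\label{sec:line}
\begin{theorem}\label{th:line}
Let $d=1$, and let $R$ be any stationary user process. For every placement $S$ and every allocation with $\E|D|<\infty$, there is an allocation of $R$ to $L$ whose displacement $D^*$ satisfies
\[
\E(D^*-t)^+\le\E(D-t)^+,\qquad \E(-D^*-t)^+\le\E(-D-t)^+\qquad\text{for all }t\ge0 .
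\]
\end{theorem}

\begin{proof}
Let $N_R$ and $N_S$ be the right-continuous counting functions of $R$ and $S$, both zero at the origin. The net number of requests that cross $x$ from left to right is
\[
Z(x)=\sum_r\big[\one(r\le x)-\one(\eta(r)\le x)\big].
\]
The expected number of nonzero terms is $\lambda\E|D|<\infty$. The capacity constraint gives
\begin{equation}\label{eq:flow}
Z(y)\ge Z(x)+N_R(y)-N_R(x)-c\,[N_S(y)-N_S(x)],\qquad x<y.
\end{equation}
Note that $Z(0)+N_R(v)=\sum_r[\one(r\le v)-\one(\eta(r)\le0)]$. For $v=-t$ this sum has on average $\lambda\E(D-t)^+$ positive terms. For $v=t$ it has on average $\lambda\E(-D-t)^+$ negative terms. Hence
\begin{equation}\label{eq:little}
\lambda\E(D-t)^+\ge\E\big(Z(0)+N_R(-t)\big)^+,\qquad
\lambda\E(-D-t)^+\ge\E\big(Z(0)+N_R(t)\big)^- .
\end{equation}
Both are equalities if $\eta$ preserves order, because terms of opposite signs cannot then occur together.

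\emph{Averaging and rounding.} Using a regular conditional distribution given $R$, put
\[
z_b(x)=\E\big[\lfloor (Z(x)+b)/c\rfloor\,\big|\,R\big],\qquad b\in\mathbb Z .
\]
Let $\theta$ be an independent uniform variable on $[0,1)$. Then $N_L(x)=\lfloor\mu x+\theta\rfloor$ is the counting function of $L$. Put $\theta(x)=\mu x+\theta-N_L(x)$. The integer $\lfloor z_b(x)+\theta(x)\rfloor$ is nondecreasing in $b$ and grows by one when $b$ grows by $c$. So there is a unique integer $Z^*(x)$ with
\[
\lfloor(Z^*(x)+b)/c\rfloor=\lfloor z_b(x)+\theta(x)\rfloor\qquad\text{for all }b .
\]
The triple $(R,L,Z^*)$ is stationary.

Let $x<y$ and $n=N_R(y)-N_R(x)$. Since $S$ is independent of $R$, \eqref{eq:flow} gives $z_b(y)\ge z_{b+n}(x)-\mu(y-x)$. Equivalently,
\[
z_b(y)+\theta(y)\ge z_{b+n}(x)+\theta(x)-[N_L(y)-N_L(x)] .
\]
Taking integer parts for all $b$ shows that $Z^*$ satisfies \eqref{eq:flow} with $N_L$ in place of $N_S$.

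For integers $z$ and $a$ we have
\[
(z-a)^\pm=\sum_{b=0}^{c-1}\big(\lfloor(z+b)/c\rfloor-\lfloor(a+b)/c\rfloor\big)^\pm .
\]
Also $\E(\lfloor v+\theta\rfloor-j)^\pm=(v-j)^\pm$ for real $v$ and integer $j$. Jensen's inequality therefore gives, for every integer $a$ determined by $R$,
\begin{equation}\label{eq:cx}
\E(Z^*(0)-a)^\pm\le\E(Z(0)-a)^\pm .
\end{equation}

\emph{Recovering an allocation.} The function $M=N_R-Z^*$ satisfies $M(y)-M(x)\le c[N_L(y)-N_L(x)]$ for $x<y$, but it may decrease. Define
\[
\widetilde M(x)=\inf_y\Big\{\max\big(N_R(y),M(y)\big)+c\big(N_L(x)-N_L(y)\big)^+\Big\}.
\]
The expression in braces is at least $N_R(x)$ for $y\ge x$, at least $M(x)$ for $y<x$, and equals the larger of the two for $y=x$. So $\widetilde M$ lies between $N_R$ and $M$. It is integer valued and nondecreasing, and it jumps only at points of $L$, by at most $c$. The process $\widetilde Z=N_R-\widetilde M$ is jointly stationary with $(R,L)$. In particular $\widetilde M(\pm\infty)=\pm\infty$ when $R$ is nonempty.

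Number the users by $N_R$ and the unit jumps of $\widetilde M$ by $\widetilde M$, and match equal numbers. This is an order-preserving allocation to $L$. Its net flow $\widetilde Z$ lies between $0$ and $Z^*$. Since $N_R(-t)\le0\le N_R(t)$, the right sides of \eqref{eq:little} are no larger for $\widetilde Z$ than for $Z^*$. The theorem now follows from \eqref{eq:little} and \eqref{eq:cx}.
\end{proof}

\begin{corollary}\label{cor:line}
In Theorem~\ref{th:line}, $\E h(D^*)\le\E h(D)$ for every convex $h:\mathbb R\to[0,\infty)$ with $h(0)=0$. In particular $J_p(L)\le J_p(S)$ for all $p\ge1$. Under MTR in steady state, $L$ minimizes $\E h(D)$ for every increasing convex $h$.
\end{corollary}

\begin{proof}
A function $h$ as in the first claim is a positive mixture of the functions $(\pm x-t)^+$, $t\ge0$. For the last claim we may assume that MTR on $S$ has finite mean distance. Theorem~\ref{th:line} then gives an allocation to $L$ with $D^*\ge0$, whose flow $\widetilde Z$ is nonnegative. MTR on $L$ preserves order, and its flow is given by Lindley's formula
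\[
\sup_{y\le x}\big\{N_R(x)-N_R(y)-c[N_L(x)-N_L(y)]\big\}.
\]
By \eqref{eq:flow} this is at most $\widetilde Z(x)$. Now apply \eqref{eq:little}.
\end{proof}

\section{Placement in the Plane}\label{sec:plane}
In this section $d=2$ and $R$ is a Poisson process. Placements are almost surely nonempty and have no two servers at the same location. Their Voronoi cells are then bounded polygons. Let
\[
Q_p(S)=\E\big[\operatorname{dist}(0,S)^p\big],\qquad I=c\ln(c/\rho)-c+\rho .
\]
Thus $Q_p(S)$ is the cost when capacity is unlimited. The number $e^{-I}$ is the Chernoff bound on the probability that a cell of average area holds at least $c$ users.

\begin{theorem}\label{th:plane}
For every $p\ge1$ there are constants $I_0$ and $C_0$, depending only on $p$ and satisfying $C_0e^{-I_0/9}\le1/2$, with the following property. If the users are Poisson, $\rho<c$ and $I\ge I_0$, then $J_p(H)<\infty$, and every placement $S$ of density $\mu$ satisfies
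\begin{equation}\label{eq:main}
J_p(S)-J_p(H)\ \ge\ \big(1-C_0e^{-I/9}\big)\big(Q_p(S)-Q_p(H)\big)\ \ge\ 0 .
\end{equation}
Moreover, $J_p(S)=J_p(H)$ only if $S$ is almost surely a rotated and translated copy of $H$.
\end{theorem}

\begin{corollary}
For Poisson users, the honeycomb is optimal if $c\ge\rho+\sqrt{2I_0c}$. It is also optimal if $\rho/c\le e^{-1-I_0/c}$.
\end{corollary}
\begin{proof}
Use $I\ge(c-\rho)^2/(2c)$ and $I\ge c\ln(c/\rho)-c$, respectively.
\end{proof}

To prove the theorem, we bound the cost of congestion from below by a series of nonnegative terms of increasing range. We then show that no placement can reduce the $k$-th term by more than an exponentially small multiple of what it loses in $Q_p$.

We scale so that $\mu=1$ and $\lambda=\rho$, write $h(x)=|x|^p$, and drop the index $p$. Since $J\ge Q$, we may assume that
\[
\Gamma:=Q(S)-Q(H)<\infty .
\]
For a stationary family $(x_s)_{s\in S}$, let $\langle x_s\rangle=\E\sum_{s\in S\cap[0,1)^2}x_s$. The letter $C$ denotes constants that depend only on $p$.

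\subsection{Uncapacitated request distance}
Let $V_s$ be the Voronoi cell of $s$ and $|V_s|$ its area. Two servers are \emph{neighbors} if their cells share a side. Connectedness and graph distance refer to this relation. Let $v_1,\dots,v_6$ be the shortest vectors of $H$ in counterclockwise order. Their length is $\ell=(2/\sqrt3)^{1/2}>1$. If $s$ has exactly six neighbors $s_1,\dots,s_6$, in counterclockwise order, its \emph{defect} is
\[
d_s=\min\Big\{1,\ \min_{O\in SO(2)}\max_i|s_i-s-Ov_i|\Big\}.
\]
Otherwise $d_s=1$.

\begin{lemma}\label{lem:FT}
$\big\langle d_s^2+(|V_s|-2)^+\big\rangle\le C\,\Gamma$. In particular $\Gamma\ge0$, and $\Gamma=0$ only if $S$ is almost surely a copy of $H$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:FT}.
\end{proof}

\subsection{Congestion cost}
Fix a realization of $S$ and $R$. The \emph{excess} of a user $r$ assigned to $s$ is $h(r-s)-\min_{s'}h(r-s')$. For a finite set $A\subset S$, let $F(A)$ be the least total excess when capacity is enforced only at the servers in $A$. Put $\partial_sF(A)=F(A\cup\{s\})-F(A)\ge0$. Call a finite set $K\subset S$ \emph{overloaded} if its cells together hold more than $c|K|$ users.

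We use the following fact about Voronoi cells:
\begin{equation}\label{eq:closer}
\text{if }r\notin V_s,\text{ then some neighbor of }s\text{ is strictly closer to }r\text{ than }s\text{ is.}
\end{equation}
It shows that $F(A)$ depends only on the users in the cells of $A$, and on the servers in $A$ and their neighbors.

\begin{lemma}\label{lem:prices}
Let $A'\subset A$ and $s\notin A$. Then $\partial_sF(A)\ge\partial_sF(A')$. Equality holds unless some connected overloaded set $K\subset A\cup\{s\}$ contains $s$ and meets $A\setminus A'$.
\end{lemma}

\begin{proof}
By duality for the transportation problem, $F(A)$ is the maximum of
\begin{equation}\label{eq:dual}
\Lambda(\psi)=\sum_r\Big[\min_{x\in S}\big(h(r-x)+\psi_x\big)-\min_{x\in S}h(r-x)\Big]-c\sum_x\psi_x
\end{equation}
over price vectors $\psi\ge0$ supported in $A$. Term by term,
\begin{equation}\label{eq:super}
\Lambda(\psi\vee\chi)+\Lambda(\psi\wedge\chi)\ge\Lambda(\psi)+\Lambda(\chi).
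\end{equation}
Applied to maximizers for $A$ and $A'\cup\{s\}$, this proves the inequality.

Next, $\Lambda$ is additive over the connected components of the support of $\psi$. To see this, fix a user and consider the servers that are strictly closer to it than its nearest server of price zero. By \eqref{eq:closer} they form a connected set, which contains the user's nearest server unless it is empty. So the user's term depends only on the component of its nearest server, and it vanishes if that server has price zero.

Let $\psi$ be a maximizer for $A\cup\{s\}$ with minimal support. Every component $K$ of the support is overloaded. Otherwise, lowering all prices on $K$ by their minimum would shrink the support without decreasing $\Lambda$. Write $\psi=\psi'+\psi''$, where $\psi'$ is the part on the component containing $s$, and $\psi'=0$ if $\psi_s=0$. If there is no set $K$ as in the statement, then $\psi'$ is supported in $A'\cup\{s\}$.

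Let $\chi$ be a maximizer for $A'$. By \eqref{eq:super}, so is $\chi\wedge\psi$. We may thus assume $\chi\le\psi$ and split $\chi=\chi'+\chi''$ in the same way. By additivity,
\[
F(A'\cup\{s\})+F(A)\ge\Lambda(\psi'+\chi'')+\Lambda(\chi'+\psi'')=\Lambda(\psi)+\Lambda(\chi)=F(A\cup\{s\})+F(A').
\]
This is the reverse inequality.
\end{proof}

We now divide the congestion cost among the servers by enforcing their capacities in random order, as for the Shapley value of a convex game~\cite{Shapley}. Give the servers independent uniform labels. Let $A_k(s)$ be the set of servers within graph distance $k$ of $s$ whose labels are smaller than that of $s$. Define
\[
X_0(s)=F(\{s\}),\qquad X_k(s)=\partial_sF(A_k(s))-\partial_sF(A_{k-1}(s))\quad(k\ge1),\qquad \Delta_k(s)=\E[X_k(s)\mid S].
\]
These quantities are nonnegative by Lemma~\ref{lem:prices}. Let $\Delta_k^H$ be the value of $\Delta_k(s)$ when $S=H$.

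\begin{lemma}\label{lem:series}
We have
\[
\lambda J(S)\ge\lambda Q(S)+\sum_{k\ge0}\langle\Delta_k(s)\rangle,\qquad
\lambda J(H)\le\lambda Q(H)+\sum_{k\ge0}\Delta_k^H .
\]
\end{lemma}

\begin{proof}
For finite $A$, let $A^{<s}$ be the set of servers in $A$ with labels smaller than that of $s$. Then $F(A)=\sum_{s\in A}\partial_sF(A^{<s})$. By Lemma~\ref{lem:prices}, the term of $s$ is at most $\sum_{j\ge0}X_j(s)$. It is at least $\sum_{j\le k}X_j(s)$ if $A$ contains all servers within graph distance $k$ of $s$.

Given an allocation, let $x_s$ be the total excess of the users located in $V_s$. Then $\langle x_s\rangle=\lambda(\E|D|^p-Q(S))$. Sending all users outside the cells of $A$ to their nearest servers shows that $F(A)\le\sum_{s\in A}x_s$. Take $A=S\cap[0,T)^2$, take expectations and divide by $T^2$. Letting $T\to\infty$ and then $k\to\infty$ gives the first bound.

For the second bound, assume that the series converges. Let $A$ be an $n\times n$ rhombus in $H$, so that $\E F(A)\le n^2\sum_k\Delta_k^H$. Take an assignment that attains $F(A)$ and view it from a uniformly chosen point of $A$. The expected excess in any fixed cell is at most $\sum_k\Delta^H_k$, so these assignments are tight as $n\to\infty$. A subsequential weak limit is invariant under the translations of $H$ and respects all capacities. By Fatou's lemma it obeys the same bound on the excess. A uniform shift makes it stationary.
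\end{proof}

\subsection{Sensitivity to server locations}
Fix $k\ge0$. We write $a\lesssim b$ if $a\le C(k+1)^Cb$. The constant does not depend on $c$ or $\lambda$. With a small absolute constant $\delta_0$, put
\[
\delta=\delta_0\min(1,\lambda^{-1/2}),\qquad\varepsilon_k=e^{-I(k+1)/9}.
\]
Let $B_k$ be the set of points of $H$ within graph distance $k$ of the origin. Move each $x\in B_{k+1}$ to $x+u_x$, where $\|u\|=\max_x|u_x|\le\delta$. Let $\Phi(u)$ be the resulting value of $\Delta_k$ at the central server. Thus $\Phi(0)=\Delta_k^H$.

\begin{lemma}\label{lem:sens}
Suppose $I$ exceeds a sufficiently large absolute constant. Then $\Phi(0)\lesssim\lambda\varepsilon_k\delta^2$, and there is a linear functional $\Phi'$ such that
\[
|\Phi(u)-\Phi(0)-\Phi'(u)|\lesssim\lambda\varepsilon_k\|u\|^2\qquad\text{whenever }\|u\|\le\delta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sens}.
\end{proof}

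For an edge $e=\{x,y\}$ of $B_{k+1}$, let $\sigma_e(u)=(u_x-u_y)\cdot(x-y)/\ell$. The length of the displaced edge is $\ell+\sigma_e(u)+O(\|u\|^2)$.

\begin{lemma}\label{lem:edges}
We can write $\Phi'(u)=\sum_e\beta_e\sigma_e(u)$, where $\sum_e|\beta_e|\lesssim\lambda\varepsilon_k\delta$ and the coefficients $\beta_e$ are invariant under rotation by $60^\circ$.
\end{lemma}

\begin{proof}
Since $\Phi\ge0$, Lemma~\ref{lem:sens} applied to $\pm u$ with $\|u\|=\delta$ shows that $\Phi'$ has norm $\lesssim\lambda\varepsilon_k\delta$. The Poisson process is invariant under rigid motions. Hence $\Phi'$ vanishes on infinitesimal rigid motions and is invariant under rotating the whole picture by $60^\circ$.

On one lattice triangle, $u$ differs from an infinitesimal rigid motion by at most $C\max_e|\sigma_e(u)|$. Passing from triangle to adjacent triangle, we find a single such motion from which $u$ differs by $\lesssim\max_e|\sigma_e(u)|$ on all of $B_{k+1}$. So $|\Phi'(u)|\lesssim\lambda\varepsilon_k\delta\max_e|\sigma_e(u)|$. The Hahn--Banach theorem gives the coefficients, and averaging over the six rotations makes them invariant.
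\end{proof}

\subsection{Proof of Theorem~\ref{th:plane}}
We show that for every $k\ge0$,
\begin{equation}\label{eq:goal}
\Delta_k^H-\langle\Delta_k(s)\rangle\lesssim\lambda\varepsilon_k\Gamma .
\end{equation}
For $I\ge1$ we have $\sum_kC(k+1)^C\varepsilon_k\le C_0e^{-I/9}$. The series $\sum_k\Delta_k^H$ converges by Lemma~\ref{lem:sens}. So \eqref{eq:goal} and Lemma~\ref{lem:series} give \eqref{eq:main}, and Lemma~\ref{lem:FT} gives the case of equality.

\subsubsection{Regular servers}
For $a\ge1$, let $d_s(a)$ be the largest defect among the servers within Euclidean distance $a$ of $s$. A server with $d_s\le1/2$ is at distance at least $1/2$ from all other servers, so a disc of radius $a$ contains at most $Ca^2$ such servers. The remaining servers satisfy $d_s(a)\le2d_s$. Mass transport and Lemma~\ref{lem:FT} give
\begin{equation}\label{eq:maxdef}
\langle d_s(a)^2\rangle\le Ca^2\,\Gamma .
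\end{equation}
Put $a=10(k+1)$ and $\tau=\delta/(C_1(k+1)^2)$, with a large absolute constant $C_1$. Call $s$ \emph{regular} if $d_s(a)\le\tau$, and \emph{deep} if $d_s(2a)\le\tau$. All servers within distance $a$ of a deep server are regular. By \eqref{eq:maxdef},
\begin{equation}\label{eq:bad}
\langle\one(s\text{ is not deep})\rangle\lesssim\Gamma/\delta^2 .
\end{equation}

Let $s$ be regular. Two neighbors near $s$ share an edge, so their best-fitting rotations agree up to $O(d_s(a))$, modulo $60^\circ$. Along a path of length $j\le3(k+1)$ from $s$, the rotation therefore drifts by $O(j\,d_s(a))$, and the position drifts from the lattice by $O(j^2d_s(a))$. After a rigid motion, each server on such a path is close to a point of $H$, and its six neighbors are close to the six neighbors of that point. No two servers are close to the same point, since they are $1/2$ apart. This identifies the graph ball of radius $3(k+1)$ around $s$ with $B_{3(k+1)}$. The displacements $u^s$ satisfy
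\[
\|u^s\|\le C_1(k+1)^2d_s(a)\le\delta,\qquad \Delta_k(s)=\Phi(u^s).
\]
For the other servers we use only $\Delta_k(s)\ge0$. Lemma~\ref{lem:sens}, \eqref{eq:maxdef} and \eqref{eq:bad} now give
\[
\Delta_k^H-\langle\Delta_k(s)\rangle\lesssim\lambda\varepsilon_k\Gamma+\big|\langle\one(s\text{ is regular})\,\Phi'(u^s)\rangle\big| .
\]

\subsubsection{Cancellation of the linear terms}
Expand $\Phi'(u^s)$ by Lemma~\ref{lem:edges}, and replace each $\sigma_e(u^s)$ by the true length of the edge minus $\ell$. By \eqref{eq:maxdef}, this changes the average by $\lesssim\lambda\varepsilon_k\Gamma$. Let each regular server send half of the term of each edge to each endpoint of that edge. By mass transport, it remains to bound the average amount received.

Any server receives $\lesssim\lambda\varepsilon_k\delta^2$ in absolute value. By \eqref{eq:bad}, the servers that are not deep contribute $\lesssim\lambda\varepsilon_k\Gamma$.

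Now consider an edge at a deep server $s$. Seen from the surrounding regular servers, it occupies every position in $B_{k+1}$ parallel to one lattice direction, each exactly once. By rotation invariance its total coefficient is $\bar\beta/3$, where $\bar\beta=\sum_e\beta_e$. Thus $s$ receives exactly
\[
\frac{\bar\beta}{6}\sum_{i=1}^6\big(|s_i-s|-\ell\big).
\]
To first order, moving a neighbor shifts the corresponding side of a regular hexagon by half the change in distance and tilts it about its midpoint. The tilt has no first-order effect on area. The sides have length $\ell/\sqrt3$, so
\[
|V_s|-1=\frac{\ell}{2\sqrt3}\sum_{i=1}^6\big(|s_i-s|-\ell\big)+O(d_s^2).
\]
The cells tile the plane, so $\langle|V_s|-1\rangle=0$. Every server satisfies
\[
\big||V_s|-1\big|\le Cd_s+(|V_s|-2)^+\le C\delta+Cd_s^2/\delta+(|V_s|-2)^+ .
\]
Hence, by \eqref{eq:bad} and Lemma~\ref{lem:FT},
\[
\big|\langle\one(s\text{ is deep})(|V_s|-1)\rangle\big|=\big|\langle\one(s\text{ is not deep})(|V_s|-1)\rangle\big|\lesssim\Gamma/\delta .
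\]
Since $|\bar\beta|\lesssim\lambda\varepsilon_k\delta$, the deep servers also contribute $\lesssim\lambda\varepsilon_k\Gamma$. This proves \eqref{eq:goal} and the theorem.\hfill$\square$

\section{Discussion of Placement Guidelines}\label{sec:disc}
\subsection{Required knowledge of the demand}
On the line, a designer needs to know only that demand is stationary and independent of the servers. In the plane we use the Poisson assumption in two ways. Its independence limits the range of congestion and makes near ties between allocations rare. Its isotropy makes the first-order change in congestion proportional to the change in cell area, which averages to zero.

\subsection{Heavy traffic in the plane}
Theorem~\ref{th:line} holds at every load, but Theorem~\ref{th:plane} does not. We have not computed $I_0$, and the value given by our proof would be large. When $I$ is small, overloaded connected sets are no longer rare enough for our estimates. We do not know whether the honeycomb remains optimal in that case, which includes unit capacity at moderate or heavy load.

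\section{Conclusion}\label{sec:con}
We studied where to place capacitated servers before their users are known. On the line, equal spacing is optimal for all stationary demands and all loads, under optimal allocation and under MTR. In the plane, with Poisson users and optimal allocation, the honeycomb is the unique optimum once the overload exponent $I$ exceeds a constant that does not depend on capacity. Natural next questions are the plane in heavy traffic, directional constraints in the plane, and servers with unequal capacities.

\appendices
\section{Proof of Lemma~\ref{lem:FT}}\label{app:FT}
We follow the convexity approach of \cite{LFT,Gruber99} and keep the remainder. Put $q=p/2$. Cut each cell $V_s$ into triangles with apex $s$, one for each side. A triangle $T$ is described by its area $a$, its apex angle $2\varphi$, and the angle $\alpha$ between its altitude and its bisector. Let $m(a,\varphi,\alpha)=\int_T|x-s|^p\,dx$. In polar coordinates, with $b$ the height,
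\[
a=\frac{b^2}2\int_{\alpha-\varphi}^{\alpha+\varphi}\sec^2\vartheta\,d\vartheta,\qquad
m=\frac{b^{p+2}}{p+2}\int_{\alpha-\varphi}^{\alpha+\varphi}\sec^{p+2}\vartheta\,d\vartheta .
\]

\subsection{Dependence on the skew}
Write $\tan(\alpha\pm\varphi)=y\pm w$ and $\chi(v)=(1+v^2)^q$. At fixed $a$ and $\varphi$,
\[
\frac{\partial\ln m}{\partial\alpha}=(p+2)\,\frac{\int_{-w}^wv\,\chi(y+v)\,dv}{\int_{-w}^w\chi(y+v)\,dv}.
\]
Since $\chi$ is even and increasing in $|v|$, this has the sign of $y$, which is the sign of $\alpha$. Its derivative at $\alpha=0$ is positive, because $\int_{-w}^wv\chi'(v)\,dv>0$. So $m$ increases with $|\alpha|$ and has a nondegenerate minimum at $\alpha=0$.

\subsection{Isosceles triangles}
With $t=\tan\varphi$,
\[
m(a,\varphi,0)=\frac{a^{1+q}}{(1+q)\,g(\varphi)^q},\qquad\text{where}\quad g(\varphi)^{-q}=t^{-1-q}\int_0^t\chi(v)\,dv .
\]
Let $\zeta(t)=2t^2/(1+t^2)$, and define $z$ by $t\chi(t)/\int_0^t\chi=1+qz$. Since $(v\chi)'=(1+q\zeta)\chi$, the number $z$ is a weighted average of $\zeta$ over $(0,t)$. Hence $0<z<\zeta(t)$. Differentiating gives $t\,dz/dt=(1+qz)(\zeta-z)$ and
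\[
g'(\varphi)=g\,\frac{1+t^2}{t}\,(1-z),\qquad
g''(\varphi)=-(1+q)\,g\,\Big(\frac{1+t^2}{t}\Big)^2z(\zeta-z)<0 .
\]
The function $a^{1+q}g^{-q}$ is jointly convex in $(a,g)$, has positive second derivative in $a$, and has negative derivative in $g$. So $m(a,\varphi,0)$ has a positive definite Hessian on $(0,\infty)\times(0,\pi/2)$.

Let $\Pi(a,\varphi)=\Pi_0+\Pi_1a+\Pi_2\varphi$ be its tangent plane at $(1/6,\pi/6)$. With all functions evaluated at that point, $\Pi_0=-qm\,(1-\varphi g'/g)$. This is negative, because $g$ is positive and strictly concave. Put
\[
e(T)=m(a,\varphi,\alpha)-\Pi(a,\varphi),\qquad \xi=|a-1/6|+|\varphi-\pi/6| .
\]
By convexity and the preceding subsection,
\begin{equation}\label{eq:tri}
\min(\xi,\xi^2)+\min(1,\alpha^2)\le C\,e(T).
\end{equation}

\subsection{Summing over cells}
Let $\nu$ be the mean number of sides of a cell. A Delaunay polygon with $j\ge3$ corners has angle sum $(j-2)\pi\ge j\pi/3$. A server is a corner of as many such polygons as its cell has sides, and the angles there sum to $2\pi$. Mass transport gives $\nu\le6$.

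Let $e_s=\sum_{T\subset V_s}e(T)$. Per unit area, the values of $a$ sum to $1$, those of $\varphi$ sum to $\pi$, and those of $m$ sum to $Q(S)$. Therefore
\[
Q(S)=\langle e_s\rangle+\nu\Pi_0+\Pi_1+\pi\Pi_2\ge\langle e_s\rangle+6\Pi_0+\Pi_1+\pi\Pi_2=\langle e_s\rangle+Q(H).
\]
If $e_s$ is below a small constant, \eqref{eq:tri} forces $V_s$ to consist of six triangles whose parameters are within $C\sqrt{e_s}$ of $(1/6,\pi/6,0)$. The neighbors of $s$ are its mirror images in the sides, so $d_s^2\le Ce_s$. For larger $e_s$ this bound holds because $d_s\le1$.

Finally, \eqref{eq:tri} gives $(a-2\varphi/\pi)^+\le(\xi-1/6)^+\le Ce(T)$. Summing over the cell gives $(|V_s|-2)^+\le Ce_s$. If $\Gamma=0$, all defects vanish. Since the neighbor graph is connected, $S$ is then a copy of $H$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
Condition on the labels. Let $\Omega$ be the disc of radius $2(k+2)$ around the origin, and let $R$ now denote the set of users in $\Omega$. For $A\subset B_k$, let $G_u(A)$ be the least cost of assigning these users to the displaced servers of $B_{k+1}$, with capacity enforced on $A$. Then $F(A)=G_u(A)-G_u(\emptyset)$. So the value $X(u)$ of $X_k$ at the central server is a signed sum of at most four terms $G_u(A)$.

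\subsection{Probability of long-range congestion}
If $\delta_0$ is small and $\|u\|\le\delta$, each $x\in B_k$ keeps its neighbors. Its displaced cell lies in a fixed $O(\delta)$-neighborhood $V_x^+\subset\Omega$ of $V_x$, and $\lambda|V_x^+|\le\lambda+\sqrt\lambda$. For $i\in\{0,1\}$, let $\mathcal E_i$ be the event that $\bigcup_{x\in K}V_x^+$ holds at least $c|K|+i$ users for some connected $K\subset B_k$ with $0\in K$ and $|K|\ge k+1$. By Lemma~\ref{lem:prices}, or directly if $k=0$,
\[
X(u)=\one_{\mathcal E_1}X(u)\qquad\text{for all }\|u\|\le\delta .
\]
Apply the Chernoff bound with parameter $\frac12\ln(c/\lambda)$. With $v=\sqrt c-\sqrt\lambda$, the exponent per server of $K$ is at most
\[
(\lambda+\sqrt\lambda)\big(\sqrt{c/\lambda}-1\big)-\frac c2\ln\frac c\lambda=-\frac I2-\frac{v^2}2+v\le\frac{1-I}2 .
\]
At most $36^j$ connected sets of size $j$ contain the origin. So for large $I$,
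\[
\Prob(\mathcal E_1)\le\Prob(\mathcal E_0)\le\sum_{j\ge k+1}\big(36\,e^{(1-I)/2}\big)^j\le\varepsilon_k^3 .
\]
Deleting one user from a configuration in $\mathcal E_1$ leaves a configuration in $\mathcal E_0$. The Mecke formula \cite[Theorem~4.1]{LP} therefore gives, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:mecke}
\E\Big[\one_{\mathcal E_1}\sum_{r\in R}\phi(r,R\setminus\{r\})\Big]\le\lambda\,\E\Big[\one_{\mathcal E_0}\int_\Omega\phi(r,R)\,dr\Big].
\end{equation}
In particular $\E[\one_{\mathcal E_1}|R|]\lesssim\lambda\varepsilon_k$.

\subsection{The bound on $\Phi(0)$}
We have $0\le X(0)\le F(B_k)\lesssim|R|$, which settles the case $\lambda\le1$. For $\lambda>1$ we have $\lambda\delta^2=\delta_0^2$. By the Cauchy--Schwarz inequality it then suffices to prove $\E[F(B_k)^2]\lesssim1$.

Let $\psi$ maximize \eqref{eq:dual} for $B_k$, and let $b=\psi_x-\psi_y$ be the largest price difference between neighbors. Then $\max\psi\le(k+1)b$. Also $b\lesssim1$, since a price above $(\operatorname{diam}\Omega)^p$ can be lowered without changing any user's term. Let $U=\sum_{z\in B_k}(|R\cap V_z|-c)^+$. Since $c>\lambda>1$, we have $\E U^5\lesssim\lambda^{5/2}$. Put
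\[
f_{xy}(r)=h(r-y)-h(r-x),
\]
and let $n_{xy}(v)$ be the number of users in $V_x$ with $f_{xy}(r)\le v/2$.

In \eqref{eq:dual}, the term of a user is at most the price of its nearest server. For a user in $V_x$ it is also at most $\psi_x-b+f_{xy}(r)$. Hence
\[
0\le F(B_k)\le(k+1)\,bU-\tfrac12\,b\,n_{xy}(b).
\]
Thus $b>v$ implies that $n_{xy}(v)\le2(k+1)U$ for some pair of neighbors with $x\in B_k$. The function $f_{xy}$ is Lipschitz and vanishes on the common side. So for $v\lesssim1$, the count $n_{xy}(v)$ is Poisson with mean $\bar n\gtrsim\lambda v$. Splitting according to whether $n_{xy}(v)\le\bar n/2$ gives
\[
\Prob(b>v)\lesssim e^{-\bar n/8}+\E U^5/\bar n^5\lesssim(v\sqrt\lambda)^{-5}.
\]
Therefore $\E b^4\lesssim\lambda^{-2}$, and $\E[F(B_k)^2]\lesssim(\E b^4\,\E U^4)^{1/2}\lesssim1$.

\subsection{Reduction to near ties}
Fix $A\subset B_k$, and let $\eta$ be an optimal assignment for $G_0(A)$. It suffices to prove
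\begin{equation}\label{eq:taylor}
\E\Big[\one_{\mathcal E_1}\Big|G_u(A)-G_0(A)+\sum_r\nabla h(r-\eta(r))\cdot u_{\eta(r)}\Big|\Big]\lesssim\lambda\varepsilon_k\|u\|^2 .
\end{equation}
Replace each cost $h(r-x-u_x)$ by its linearization $h(r-x)-\nabla h(r-x)\cdot u_x$. The error for user $r$ is $\lesssim\|u\|^2/\operatorname{dist}(r,H)$. This is integrable over $\Omega$, so by \eqref{eq:mecke} the total error obeys the bound in \eqref{eq:taylor}.

Let $\eta'$ be optimal for the linearized costs. Draw an arc from $\eta(r)$ to $\eta'(r)$ for each user on which they differ. Decompose the arcs into simple cycles and simple paths, each path leading from a server that loses load to one that gains load. Call these \emph{chains}. Any one chain can be applied to $\eta$, or undone in $\eta'$, without violating a capacity.

For a chain, let $\mathrm{gap}$ be the change that it makes in the undisplaced cost, and let
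\[
\mathrm{gain}=\sum_{r\text{ in the chain}}\big[\nabla h(r-\eta'(r))\cdot u_{\eta'(r)}-\nabla h(r-\eta(r))\cdot u_{\eta(r)}\big].
\]
A chain has at most $|B_{k+1}|$ users. The optimality of $\eta$ and $\eta'$ gives
\[
0\le\mathrm{gap}\le\mathrm{gain}\le t,\qquad\text{where } t:=C(k+1)^C\|u\| .
\]
With linearized costs, the absolute value in \eqref{eq:taylor} is at most the sum $Y$ of the gains of all chains. We must show
\begin{equation}\label{eq:Y}
\E[\one_{\mathcal E_1}Y]\lesssim\lambda\varepsilon_kt^2 .
\end{equation}
Let $P=C'(k+1)^{C'}$, with $C'$ a sufficiently large constant. We may assume $t\le1/P$, since otherwise $Y\le t|R|\le Pt^2|R|$.

We isolate one user at a time, as in the winner gap argument of Beier and V\"ocking~\cite{BV}. For a user $r$, let $W_x$ be the least undisplaced cost of the other users when the capacity of $x$ is reduced by one. Servers outside $A$ remain unlimited. The cheapest assignment that sends $r$ to $x$ costs $h(r-x)+W_x$. So if a chain moves $r$ between $x$ and $y$, then $r$ lies in
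\[
T_{xy}=\{z\in\Omega:|f_{xy}(z)-(W_x-W_y)|\le t\}.
\]
This set is determined by $R\setminus\{r\}$.

\subsection{The case $p>1$}
On $\Omega$ we have
\[
\nabla f_{xy}(r)\cdot(x-y)\ge C^{-1}|x-y|^2\big(|r-x|+|r-y|\big)^{p-2}\gtrsim1 .
\]
Hence $|T_{xy}|\lesssim t$. Since $Y\le t\sum_r\sum_{x\ne y}\one(r\in T_{xy})$, the bound \eqref{eq:Y} follows from \eqref{eq:mecke}.

\subsection{The case $p=1$}
Now $\nabla f_{xy}$ vanishes on part of the line through $x$ and $y$, and $T_{xy}$ can have area of order $\sqrt t$. Write $\mathbf e(z)=z/|z|$, and put
\[
\gamma_{xy}(r)=|\nabla f_{xy}(r)|=|\mathbf e(r-y)-\mathbf e(r-x)|,\qquad w_{xy}(r)=\big(|x-y|^2-f_{xy}(r)^2\big)^{1/2}.
\]
The law of cosines gives $w_{xy}^2=|r-x||r-y|\gamma_{xy}^2$, so $w_{xy}\lesssim\gamma_{xy}$. The level sets of $f_{xy}$ are branches of hyperbolas and have length $\lesssim1$ in $\Omega$. By the coarea formula, for every measurable $E\subset[-|x-y|,|x-y|]$,
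\[
\int_\Omega\gamma_{xy}\,\one(f_{xy}\in E)\,dr\lesssim|E|,\qquad
\int_\Omega\one(f_{xy}\in E)\,dr\lesssim\int_E\frac{dv}{(|x-y|^2-v^2)^{1/2}} .
\]
Consequently
\begin{equation}\label{eq:coarea}
\int_{T_{xy}}(\gamma_{xy}+\sqrt t\,)\,dr\lesssim t,\qquad|\{r\in\Omega:w_{xy}(r)\le v\}|\lesssim v .
\end{equation}

Let $w=\min_{x\ne y}w_{xy}$ and $c'=\max(c,2)$. Let $\omega(R)$ be the smaller of $1$ and the $c'$-th smallest value of $w$ on $R$, with $\omega(R)=1$ if $|R|<c'$. By \eqref{eq:coarea} and the second factorial moment,
\[
\Prob(\omega\le v)\lesssim(\lambda v/c')^2\le v^2\qquad\text{for }v<1 .
\]
So $\E\,\omega^{-3/2}\lesssim1$. We claim that every chain moves some user $r$ between servers $x$ and $y$ such that
\begin{equation}\label{eq:claim}
\mathrm{gain}\lesssim t\,\frac{\gamma_{xy}(r)+\sqrt t}{\omega(R\setminus\{r\})}.
\end{equation}
Given the claim, \eqref{eq:mecke}, \eqref{eq:coarea} and H\"older's inequality yield
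\[
\E[\one_{\mathcal E_1}Y]\lesssim\lambda t^2\,\E[\one_{\mathcal E_0}/\omega]\lesssim\lambda t^2\,\Prob(\mathcal E_0)^{1/3}\le\lambda\varepsilon_kt^2,
\]
which is \eqref{eq:Y}. It remains to prove the claim. Since $\mathrm{gain}\le t$, it holds whenever $\omega(R\setminus\{r\})\lesssim\gamma_{xy}(r)+\sqrt t$.

\subsubsection{Capacity $c\ge2$}
Take any user $r$ of the chain, and name its two servers so that $f_{xy}(r)\ge0$. If $f_{xy}(r)\le1/2$, then $w_{xy}(r)\ge1/2$ and we are done. Otherwise $W_x-W_y\ge f_{xy}(r)-t>0$. In an assignment that attains $W_y$, server $x$ must then belong to $A$ and have $c$ users. Moving any one of them, say $r'$, to $y$ shows that
\[
f_{xy}(r')\ge W_x-W_y\ge f_{xy}(r)-t .
\]
So each of these $c$ users satisfies $w_{xy}(r')^2\le w_{xy}(r)^2+2t|x-y|$. This gives $\omega(R\setminus\{r\})\lesssim\gamma_{xy}(r)+\sqrt t$.

\subsubsection{Capacity $c=1$}
If the chain has at least three users, take the user $r$ with the largest value of $w$. Then $\omega(R\setminus\{r\})\le w(r)\lesssim\gamma_{xy}(r)$. If it has one user, then $|f_{xy}(r)|=\mathrm{gap}\le t$, so $w_{xy}(r)\ge1/2$.

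Suppose finally that it has two users, $r$ moving from $x$ to $y$ and $r'$ moving from $y$ to $z$. Let $\gamma=\max(\gamma_{xy}(r),\gamma_{yz}(r'))$. We prove \eqref{eq:claim} for the user that attains this maximum. We may assume $\gamma\le1/P$. The numbers $|f_{xy}(r)|$ and $|f_{yz}(r')|$ differ from $|x-y|$ and $|y-z|$ by $\lesssim\gamma^2$. Also
\[
0\le f_{xy}(r)+f_{yz}(r')=\mathrm{gap}\le t .
\]
So the two terms have opposite signs, and $\big||x-y|-|y-z|\big|\lesssim t+\gamma^2$. Squared distances in $H$ are integer multiples of $\ell^2$. For $C'$ large this forces $|x-y|=|y-z|$. Next, the identity
\[
x-y=f_{xy}(r)\,\mathbf e(r-y)+|r-x|\big(\mathbf e(r-y)-\mathbf e(r-x)\big)
\]
shows that $\mathbf e(r-x)$ and $\mathbf e(r-y)$ differ from $\operatorname{sgn}(f_{xy}(r))\,\mathbf e(x-y)$ by $\lesssim\gamma$. The corresponding statement holds for $r'$.

If $z=x$, all four unit vectors thus agree up to an error $\lesssim\gamma$. Then
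\[
\mathrm{gain}=\big(\mathbf e(r-y)-\mathbf e(r'-y)\big)\cdot u_y+\big(\mathbf e(r'-x)-\mathbf e(r-x)\big)\cdot u_x\lesssim\gamma t,
\]
which gives \eqref{eq:claim}.

If $z\ne x$, the chain is a path, so $z$ has room under $\eta$. The optimality of $\eta$ gives $f_{yz}(r')\ge0$ and $|r-z|\ge|r-x|$. Hence $f_{xy}(r)<0$, and $\mathbf e(r-y)$ differs from $\mathbf e(y-x)$ by $\lesssim\gamma$. Since $|x-y|=|y-z|$,
\[
|r-z|^2-|r-x|^2=2|r-y|\;\mathbf e(r-y)\cdot(x-z),\qquad
\mathbf e(y-x)\cdot(x-z)=-\frac{|x-z|^2}{2|x-y|}.
\]
For $C'$ large these give $|r-z|<|r-x|$, a contradiction. So this case does not occur, and the proof is complete.\hfill$\square$

\end{document}
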